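# A Short Proof of Uniform Convergence for Shape Constrained Quantile Spline Estimators of Additive Boundaries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fang, Xue, Martins-Filho, and Yang (2020) gave a uniform rate of convergence for a monotone or concave quantile spline estimator of an additive boundary. This article gives a short, self-contained proof of their theorem. The setting is theirs, with smooth and strictly monotone or strictly concave components. Two conditions that they use implicitly are made explicit: the boundary is positive, and the conditional density of the efficiency variable is bounded above and below near the target quantile. The proof tests the optimality inequality of the constrained estimator against an exponentially damped copy of its own error. It needs no uniform rate for the pilot estimator, no convergence of derivatives, and no comparison with an unconstrained fit. It covers every spline degree $p\ge1$ and a wider range of knot numbers.

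**KEYWORDS:** Polynomial spline; Quantile regression; Shape constraint; Uniform consistency

## 1. Introduction

Boundary estimators that envelop the data are sensitive to outliers, and their rates deteriorate as covariates are added. Martins-Filho and Yao (2007) separated the shape of a boundary from its location, so that the shape can be estimated by regression. Wang, Xue, and Yang (2020) combined this idea with an additive structure and the constrained backfitted splines of Wang and Xue (2015). Fang, Xue, Martins-Filho, and Yang (2020), hereafter FXMY, replaced least squares by quantile regression. Their main result, Theorem 2, states that with $N$ interior knots and splines of degree $p\le3$ the constrained estimator converges uniformly at the rate

$$r_n=N\sqrt{\log n/n}+N^{-(p+1)}.$$

The argument described by FXMY has four stages. A uniform rate for the pilot estimator is imported from Horowitz and Lee (2005). Uniform rates are then derived for an unconstrained backfitted estimator and its first two derivatives. These are used to show that the unconstrained fit eventually has the required shape. Finally, a result of Wang and Xue (2015) for $p\le3$ converts shape into inequalities on spline coefficients, so that the constrained and unconstrained fits agree. (This account follows the body of FXMY. I have not seen their online supplement.)

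Other work treats parts of the problem. Belloni et al. (2019) and Cattaneo, Feng, and Shigida (2024) obtained sharp uniform rates for unconstrained spline quantile regression through uniform linear approximations. Wang and Shen (2012) and Lebair and Shen (2015) handled active shape constraints in univariate least squares by bounding the solution map on every face of the constraint cone. The latter article relies on Shadrin's solution of de Boor's conjecture.

This article works directly with the constrained estimator. One maximal inequality turns optimality into a deterministic inequality that holds in every feasible direction. Taking the error as the direction gives an $L_2$ rate. Taking an exponentially damped copy of the error gives the uniform rate. Only textbook facts on B-splines and Rademacher averages are quoted. The assumptions are those of FXMY, with a weaker condition on $N$ and with the implicit positivity and conditional density requirements stated as (A0).

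Several ingredients are classical. Uniform bounds for quantile scores in growing dimension appear in He and Shao (2000) and Belloni et al. (2019), and $L_2$ spline rates go back to Stone (1985) and He and Shi (1994). That a second stage averages out pilot error is the idea behind Horowitz and Lee (2005) and Wang and Yang (2007). Weighted $L_2$ estimates and exponential decay are standard routes to maximum norm bounds for finite elements (Douglas, Dupont, and Wahlbin 1975; Nitsche 1977; Crouzeix and Thomée 1987). The step I have not seen elsewhere is to let the rate of damping depend on the size of the error, so that the damped error remains a feasible direction.

Section 2 recalls the model. Section 3 defines the estimator and states the results, and Section 4 treats the multiplicative model. Section 5 concludes. All lemmas and proofs are in the Appendix.

## 2. Additive Boundary Model

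The observations $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(\mathbf X,Y)$, where

$$Y=g(\mathbf X)R,\qquad g(\mathbf x)=g_0+\sum_{l=1}^d g_l(x_l),\qquad Eg_l(X_l)=0, \tag{1}$$

with $\mathbf X\in[0,1]^d$ and $R\in[0,1]$. Fix $\tau\in(0,1)$. The conditional $\tau$-quantile of $R$ is assumed to be a constant $\mu$, so that of $Y$ is

$$m(\mathbf x)=\mu g(\mathbf x)=m_0+\sum_{l=1}^d m_l(x_l),\qquad m_l=\mu g_l. \tag{2}$$

FXMY write $\mu_{R_\tau}$ and $m_{l,\tau}$ for $\mu$ and $m_l$.

## 3. Methodology and Theory

### 3.1. Methodology

Write $P_n$ for the sample average and $P$ for integration against the law of $(\mathbf X,Y)$. Let $0=t_0<\dots<t_{N+1}=1$ be the knots, where $N=N_n$. Put $t_j=0$ for $j<0$ and $t_j=1$ for $j>N+1$. Let $\mathcal G$ be the space of $C^{p-1}$ splines of degree $p$ on these knots, with B-spline basis $B_0,\dots,B_J$, $J=N+p$. Let $\mathcal S$ be the space of sums $\sum_l s_l(x_l)$ with $s_l\in\mathcal G$.

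For $s=\sum_j\beta_jB_j$, the B-spline coefficients of $s'$ are

$$D_js=\frac{p(\beta_j-\beta_{j-1})}{t_j-t_{j-p}},\qquad 1\le j\le J. \tag{3}$$

The constraint set is $\mathcal C=\{s\in\mathcal G:\lambda(s)\ge0\text{ for all }\lambda\in\Lambda\}$. The monotone constraint has $\Lambda=\{D_j\}_{j=1}^J$, and the concave constraint has $\Lambda=\{D_{j-1}-D_j\}_{j=2}^J$. One may also impose both, or neither. In every case $\mathcal C$ is unchanged by adding constants.

These are the constraints of FXMY, who normalize $\beta_0=0$. For $p\ge3$, their printed expression $j\beta_{j-1}/(j-1)-\beta_{j-2}$ is read as $j(\beta_{j-1}-\beta_{j-2})/(j-1)$, as (3) requires.

Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $L_n(s)=P_n\rho_\tau(Y-s(\mathbf X))$. The pilot estimator $\tilde m$ minimizes $L_n$ over $\mathcal S$. It is decomposed as $\tilde m=\tilde m_0+\sum_l\tilde m_l$ with $P_n\tilde m_l=0$. The backfitted components are

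$$\hat m_l\in\arg\min\{L_n(\tilde m-\tilde m_l+s):\ s=s(x_l)\in\mathcal C,\ P_ns=0\}. \tag{4}$$

Both problems are linear programs, and any minimizers may be used. The intercept is not refitted. The remaining estimators are

$$\hat m=\tilde m_0+\sum_{l=1}^d\hat m_l,\qquad \hat\mu=\Big\{\max_i\frac{Y_i}{\hat m(\mathbf X_i)}\Big\}^{-1},\qquad \hat g=\hat m/\hat\mu. \tag{5}$$

### 3.2. Asymptotic Properties

The norms $\|\cdot\|_q$ refer to Lebesgue measure on the unit cube. The assumptions of FXMY, with their numbering, are as follows.

- **A1** $\mathbf X$ has a density $f_X$ bounded away from zero and infinity on $[0,1]^d$.
- **A2** The marginal and conditional $\tau$-quantiles of $R$ equal $\mu\in(0,1)$. The density of $R$ is bounded away from zero on $[0,1]$ and has a bounded derivative.
- **A3** $t_j=j/(N+1)$ for $0\le j\le N+1$.
- **A4** Each $g_l$ belongs to $C^{p+1}[0,1]$, where $p\ge1$.
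- **A5** $N^2\sqrt{\log n/n}\to0$ and $N^{p+2}\sqrt{\log n/n}\to\infty$.
- **A6** $\min_x g_l'(x)>0$ for each $l$.
- **A6\*** $\max_x g_l''(x)<0$ for each $l$.

Only the following consequence of (A5) will be needed.

- **A5′** $N\to\infty$ and $N\sqrt{\log n/n}\to0$.

The two implicit conditions are these.

- **A0** The boundary $g$ is positive on $[0,1]^d$. On a fixed neighborhood of $\mu$, the law of $R$ given $\mathbf X=\mathbf x$ has a density bounded away from zero and infinity, uniformly in $\mathbf x$.

FXMY do not list (A0), but they rely on it. Their location step divides by $m=\mu g$. Their Lemma 1 is taken from Horowitz and Lee (2005), who require the conditional density of the response to be bounded above and below near its quantile. In model (1), that density is the conditional density of $R$ divided by $g$. The second half of (A0) follows from (A2) when $R$ is independent of $\mathbf X$. It cannot simply be omitted: Section A.4 shows that the theorem is false if only the marginal density of $R$ is restricted. No claim is made here about boundaries that vanish somewhere.

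**Theorem 1.** *Assume (A0)–(A4) and (A5′). Assume (A6) if the monotone constraint is imposed and (A6\*) if the concave constraint is imposed. Then $|\tilde m_0-m_0|=O_p(r_n)$, and for $1\le l\le d$ and $0\le k\le p$,*

$$\|\hat m_l^{(k)}-m_l^{(k)}\|_\infty=O_p(N^kr_n).$$

With no constraint, this contains Theorem 1 of FXMY. The derivative bounds are a by-product here, and only $k=0$ is used for the main result.

**Theorem 2.** *Under the assumptions of Theorem 1, for $1\le l\le d$,*

$$\|\hat m_l-m_l\|_\infty+|\hat\mu-\mu|+\|\hat g-g\|_\infty=O_p\Big(N\sqrt{\log n/n}+N^{-(p+1)}\Big).$$

This is Theorem 2 of FXMY without the restriction $p\le3$ and with (A5′) in place of (A5). The constraints are allowed to be active, which matters for concavity. The second derivative bound $N^2r_n$ is unavailable when $p=1$, and it need not tend to zero under (A5). An example is $p=2$ with $N$ of order $(n/\log n)^{1/5}$.

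## 4. Multiplicative Boundary Model

Suppose instead that $Y=g(\mathbf X)R$ with $\log g=q_0+\sum_lq_l(x_l)$ and $Eq_l(X_l)=0$. Apply the pilot and backfitting steps to the responses $\log Y_i$, obtaining components $\hat q_l$ and a fitted quantile function $\hat q$. Define $\hat\mu$ and $\hat g$ by (5) with $e^{\hat q}$ in place of $\hat m$. The same proof gives Theorem 3 of FXMY, whose location parameter $\exp\{Q_\tau(\log R)\}$ equals $\mu$.

**Theorem 3.** *Under the assumptions of Theorem 1, with $q_l$ in place of $g_l$,*

$$\|\hat q_l-q_l\|_\infty+|\hat\mu-\mu|+\|\hat g-g\|_\infty=O_p(r_n).$$

## 5. Conclusion

Under (A0), the uniform rate of FXMY follows from the optimality inequality of the constrained estimator itself. The pilot needs only an $L_2$ rate, because its error in the other coordinates is integrated out. Strict monotonicity or concavity serves only to leave room for a feasible perturbation. The argument recovers the rate $r_n$ and does not claim that this rate is optimal.

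## Appendix: Lemmas and Proofs

Throughout, the assumptions of Theorem 1 hold and $n$ is large. The letters $c$ and $C$ denote positive nonrandom constants that do not depend on $n$ and may change between occurrences. The Euclidean norm is $|\cdot|$, and $b=N^{-(p+1)}$.

### A.1. Standard Facts

Three properties of splines are used (de Boor 2001, chaps. IX–XI; DeVore and Lorentz 1993, chap. 5; de Boor and Fix 1973).

- **(S1)** The $B_j$ are nonnegative, sum to one, and are supported on $[t_{j-p},t_{j+1}]$. Moreover, $c|\beta|^2\le N\|\sum_j\beta_jB_j\|_2^2\le C|\beta|^2$.
- **(S2)** In any fixed degree, each B-spline coefficient of $s$ is bounded in absolute value by $C$ times the supremum of $|s|$ on the support of that B-spline.
- **(S3)** For $f\in C^{p+1}[0,1]$ there is $s\in\mathcal G$ with $\|s^{(k)}-f^{(k)}\|_\infty\le CN^kb$ for $0\le k\le p$. When $p=1$, one may take the interpolant at the knots.

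Three facts from probability are used, in which $\sigma_i$ are independent random signs.

- **(P1)** $E\sup_f|(P_n-P)f|\le2E\sup_f|n^{-1}\sum_i\sigma_if(\mathbf X_i,Y_i)|$ for a countable class of integrable functions (van der Vaart and Wellner 1996, Lemma 2.3.1).
- **(P2)** $E\max_{a\in A}|\sum_i\sigma_ia_i|\le\sqrt{2\log(2\#A)}\,\max_{a\in A}|a|$ for finite $A\subset\mathbb R^n$ (Boucheron, Lugosi, and Massart 2013, sec. 2.5).
- **(P3)** As $f$ ranges over a $k$-dimensional vector space, the sets $\{f>0\}$ pick out at most $(n+1)^k$ subsets of any $n$ points (Devroye, Györfi, and Lugosi 1996, chap. 13).

Let $s_l^\circ$ be the approximant of $m_l$ in (S3). Every $h\in\mathcal S$ has an orthogonal decomposition $h=\int h+\sum_lh_l(x_l)$ with $\int h_l=0$. Applying (S1) to each term gives the first inequality below, and comparison with $m_0+\sum_ls_l^\circ$ gives the second:

$$\|h\|_\infty\le C\sqrt N\|h\|_2,\qquad \|h-m\|_\infty\le C\sqrt N(\|h-m\|_2+b),\qquad h\in\mathcal S. \tag{6}$$

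Let $F(y|\mathbf x)=\Pr(Y<y\mid\mathbf X=\mathbf x)$. By (A0) and (A2), $F(m(\mathbf x)|\mathbf x)=\tau$, and $F(\cdot|\mathbf x)$ has a density between $c$ and $C$ within a fixed distance of $m(\mathbf x)$. Since $F$ is monotone and bounded,

$$\frac{c}{1+|z|}\le\frac{F(m(\mathbf x)+z\,|\,\mathbf x)-\tau}{z}\le C\qquad\text{for all }z\ne0. \tag{7}$$

### A.2. Lemmas

The first lemma says that the approximants satisfy the constraints with room to spare.

**Lemma 1.** *$\lambda(s_l^\circ)\ge c/N$ for all $\lambda\in\Lambda$.*

*Proof.* Write $s=s_l^\circ$ and let $1\le k\le p$. Apply (S2) to the spline $s^{(k)}-m_l^{(k)}(x)$, where $x$ is a fixed point in the support of the B-spline concerned. By (S3), every coefficient of $s^{(k)}$ is within $C/N$ of a value of $m_l^{(k)}$.

Under (A6), the case $k=1$ gives $D_js\ge c$. Under (A6\*) with $p\ge2$, the case $k=2$ gives

$$\frac{(p-1)(D_js-D_{j-1}s)}{t_{j-1}-t_{j-p}}\le-c,$$

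and the denominator is at least $1/(N+1)$. Under (A6\*) with $p=1$, the spline $s$ interpolates $m_l$, so $D_{j-1}s-D_js=-m_l''(\xi)/(N+1)$ for some $\xi$. ∎

Sampling error in the regression steps is controlled by one random variable. Put $\psi_s(\mathbf x,y)=I(y<s(\mathbf x))-\tau$ and

$$\eta=\sup\{|(P_n-P)(\psi_sh)|:\ s,h\in\mathcal S,\ \|h\|_2\le1\}.$$

Approximating $s$ from below shows that the supremum can be taken over a countable set.

**Lemma 2.** *$E\eta\le C\sqrt{N\log n/n}$.*

*Proof.* Let $K=\dim\mathcal S\le CN$. Let $U$ be a $1/2$-net of the unit sphere of $\mathcal S$ with at most $5^K$ points. Restricting $h$ to $U$ reduces $\eta$ by a factor of at most 2. By (P3), applied to the span of $\mathcal S$ and $y$, the vector $(\psi_s(\mathbf X_i,Y_i))_{i\le n}$ takes at most $(n+1)^{K+1}$ values. Hence (P1), followed by (P2) given the data, yields

$$E\eta\le C\sqrt{N\log n/n}\;E\max_{h\in U}(P_nh^2)^{1/2}.$$

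Let $\mathbf e$ be the vector of an orthonormal basis of $\mathcal S$. By (6), $|\mathbf e(\mathbf x)|^2\le CN$. For $h\in U$ we have $P_nh^2\le C+\|(P_n-P)\mathbf e\mathbf e^T\|_F$. The second moment of this Frobenius norm is at most $P|\mathbf e|^4/n\le CN^2/n\to0$. So the last expectation in the display is bounded. ∎

Put $\epsilon=\eta+b$. By Lemma 2 and (A5′), there are constants $\gamma_n\to0$ for which the event $\Omega_n=\{\sqrt N\epsilon\le\gamma_n\}$ has probability tending to one. From here through the proof of Theorem 1, the argument is deterministic and takes place on $\Omega_n$.

Letting the constant function $s$ tend to $-\infty$ in the definition of $\eta$ gives

$$|P_nh|\le|Ph|+C\eta\|h\|_2\le C(\|h\|_1+\eta\|h\|_2)\le C\|h\|_2,\qquad h\in\mathcal S. \tag{8}$$

The next lemma serves both the pilot and the backfitted estimator.

**Lemma 3.** *Let $\hat s$ minimize $L_n$ over a convex set $\mathcal K\subset\mathcal S$, which may depend on the data. Put $v=\hat s-m$.*

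*(i) If $\hat s-h\in\mathcal K$, there is a function $a$ with $c/(1+\|v\|_\infty)\le a\le C$ such that*

$$\int avh\le\eta\|h\|_2.$$

*(ii) If some $s\in\mathcal K$ has $\|s-m\|_2\le C\epsilon$, then $\|v\|_2\le C\epsilon$ and $\|v\|_\infty\le1$.*

*Proof.* (i) For $0<t\le1$, the function $s_t=\hat s-th$ lies in $\mathcal K$. Since $I(y<z)-\tau$ is a subgradient of $z\mapsto\rho_\tau(y-z)$,

$$0\ge L_n(\hat s)-L_n(s_t)\ge tP_n(\psi_{s_t}h).$$

Therefore

$$\int\{F(s_t(\mathbf x)|\mathbf x)-\tau\}f_X(\mathbf x)h(\mathbf x)\,d\mathbf x=P(\psi_{s_t}h)\le\eta\|h\|_2.$$

For each $\mathbf x$, the quantity $\{F(s_t(\mathbf x)|\mathbf x)-\tau\}f_X(\mathbf x)$ is monotone in $t$. By (7) and (A1), its limit as $t\downarrow0$ has the form $a(\mathbf x)v(\mathbf x)$ with $a$ as stated. Bounded convergence gives (i).

(ii) Put $V=\|v\|_2$ and suppose $V\ge\epsilon$. Part (i) with $h=\hat s-s=v-(s-m)$ gives

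$$\int av^2\le\eta\|h\|_2+\int av(s-m)\le C\epsilon V.$$

By (6), $\|v\|_\infty\le C\sqrt NV$, so the left side is at least $cV^2/(1+C\sqrt NV)$. Thus $V\le C\epsilon+C\gamma_nV$, and $V\le C\epsilon$ in all cases. Now (6) gives $\|v\|_\infty\le C\gamma_n\le1$. ∎

Combining (6) with Lemma 3(ii) would multiply the bias $b$ by $\sqrt N$, which is too much under (A5). The last lemma removes this loss.

**Lemma 4.** *Let $s,\delta\in\mathcal G$ satisfy $s+\delta\in\mathcal C$ and $\lambda(s)\ge c/N$ for all $\lambda\in\Lambda$. Suppose that whenever $s+\delta-h\in\mathcal C$, there is a function $\omega$ with $c\le\omega\le C$ and*

$$\int_0^1\omega\delta h\le C(\eta\|h\|_2+b\|h\|_1). \tag{9}$$

*Then $\|\delta\|_\infty\le C(\sqrt N\eta+b)$.*

*Proof.* Write $\delta=\sum_j\delta_jB_j$ and $M=\max_j|\delta_j|=|\delta_{j_0}|$, so that $\|\delta\|_\infty\le M$. For a small constant $\kappa\in(0,1)$, define

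$$\theta=\frac{\kappa}{1+N^2M},\qquad w_j=e^{-\theta|j-j_0|},\qquad z_j=w_j\delta_j,\qquad h=\sum_jw_j^2\delta_jB_j.$$

For $|i-j|\le p+1$, both $w_i/w_j$ and its square are within $C\theta$ of 1.

First, $h$ is feasible. By (3), each $\lambda\in\Lambda$ involves at most three consecutive coefficients, with multipliers bounded by $CN$. If $j$ is one of their indices, then

$$|\lambda(h)-w_j^2\lambda(\delta)|\le Cw_j^2\theta NM\le C\kappa w_j^2/N.$$

Hence, for small $\kappa$,

$$\lambda(s+\delta-h)\ge(1-w_j^2)\lambda(s+\delta)+w_j^2\{\lambda(s)-C\kappa/N\}\ge0.$$

So (9) applies to $h$.

Next, put $G_{ij}=\int\omega B_iB_j$. These numbers lie in $[0,C/N]$ and vanish when $|i-j|>p$. By (S1), again for small $\kappa$,

$$\int\omega\delta h=\sum_{i,j}G_{ij}z_iz_j\frac{w_j}{w_i}\ge\int\omega\Big(\sum_jz_jB_j\Big)^2-\frac{C\theta|z|^2}{N}\ge\frac{c|z|^2}{N}.$$

Fix such a $\kappa$; it depends only on the constants in the hypotheses and in (S1). Since $w_j\le1$ and $\sum_jw_j^2\le C/\theta$,

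$$\|h\|_2\le\frac{C|z|}{\sqrt N},\qquad \|h\|_1\le\frac CN\sum_jw_j|z_j|\le\frac{C|z|}{N\sqrt\theta}.$$

Substituting these three bounds into (9) gives

$$M\le|z|\le C\sqrt N\eta+Cb\sqrt{1+N^2M}\le C(\sqrt N\eta+b+N^2b^2)+\frac M2.$$

Finally, $N^2b^2\le b$ because $p\ge1$. ∎

### A.3. Proofs of the Theorems

*Proof of Theorem 1.* Center the approximants by setting $s_l=s_l^\circ-P_ns_l^\circ$. Since $Pm_l=0$, the first inequality in (8) gives $|P_ns_l^\circ|\le C\epsilon$. With Lemma 1,

$$P_ns_l=0,\qquad \|s_l-m_l\|_\infty\le C\epsilon,\qquad \lambda(s_l)\ge c/N\quad(\lambda\in\Lambda). \tag{10}$$

*The pilot.* Lemma 3(ii) with $\mathcal K=\mathcal S$ shows that $h=\tilde m-m_0-\sum_ls_l$ has $\|h\|_2\le C\epsilon$. Its orthogonal components $h_l$ satisfy the same bound. Empirical centering gives $\tilde m_0-m_0=P_nh$ and $\tilde m_l-s_l=h_l-P_nh_l$. By (8) and (10),

$$|\tilde m_0-m_0|+\sum_l\|\tilde m_l-m_l\|_2\le C\epsilon. \tag{11}$$

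*The backfit.* Fix $l$, and let $\mathcal K$ consist of the functions $\tilde m-\tilde m_l+s$ allowed in (4). The error of the minimizer is $v=\delta+u$, where

$$\delta=\hat m_l-s_l,\qquad u=(s_l-m_l)+(\tilde m_0-m_0)+\sum_{l'\ne l}(\tilde m_{l'}-m_{l'}).$$

Only the first term of $u$ depends on $x_l$. Writing $d\mathbf x_{-l}$ for integration over the other coordinates, (10) and (11) give

$$\|u\|_2\le C\epsilon,\qquad \sup_{x_l}\int|u|\,d\mathbf x_{-l}\le C\epsilon. \tag{12}$$

Since $m+u=\tilde m-\tilde m_l+s_l\in\mathcal K$, Lemma 3(ii) gives $\|v\|_2\le C\epsilon$ and $\|v\|_\infty\le1$.

Now let $h=h(x_l)$ be any spline with $\hat m_l-h\in\mathcal C$. Lemma 3(i) applies to the centered direction $h-P_nh$ and provides a function $a$ with $c\le a\le C$. By (8) and (12),

$$\begin{aligned}\int a\delta h&=\int av(h-P_nh)+(P_nh)\int av-\int auh\\&\le C\eta\|h\|_2+C\epsilon(\|h\|_1+\eta\|h\|_2)+C\epsilon\|h\|_1\\&\le C(\eta\|h\|_2+b\|h\|_1).\end{aligned}$$

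The last step uses $\epsilon=\eta+b\le1$ and $\|h\|_1\le\|h\|_2$. This is (9) with $\omega=\int a\,d\mathbf x_{-l}$. Lemma 4 therefore gives $\|\delta\|_\infty\le C(\sqrt N\eta+b)$, which is $O_p(r_n)$ by Lemma 2.

Together with (10) and (11), this proves the claims for the intercept and for $k=0$. For $1\le k\le p$, Markov's polynomial inequality on each knot interval gives $\|\delta^{(k)}\|_\infty\le CN^k\|\delta\|_\infty$, and (S3) completes the proof. ∎

*Proof of Theorem 2.* Theorem 1 bounds the first term and gives $\|\hat m-m\|_\infty=O_p(r_n)$. Since $\min m>0$ and $r_n\to0$, also $\|m/\hat m-1\|_\infty=O_p(r_n)$. Hence

$$\frac{\mu}{\hat\mu}=\max_iR_i\frac{m(\mathbf X_i)}{\hat m(\mathbf X_i)}=\max_iR_i+O_p(r_n).$$

By (A2), $\Pr(\max_iR_i<1-t/n)\le e^{-ct}$, so $\max_iR_i=1+O_p(1/n)$. Thus $\hat\mu-\mu=O_p(r_n)$. The bound for $\hat g-g=\hat m/\hat\mu-m/\mu$ follows. ∎

*Proof of Theorem 3.* The conditional quantile of $\log Y$ is the additive function $\log(\mu g)$. By (A0), the conditional density of $\log R$ is bounded above and below near $\log\mu$, so (7) holds for $\log Y$. The proof of Theorem 1 uses the conditional law of the response only through (7). It therefore gives $\|\hat q_l-q_l\|_\infty=O_p(r_n)$ and $\|e^{\hat q}-\mu g\|_\infty=O_p(r_n)$. The proof of Theorem 2 now applies with $e^{\hat q}$ in place of $\hat m$. ∎

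### A.4. Why the Density Condition Must Be Conditional

This example is not used in the proofs. Take $d=p=1$, $\tau=1/2$, $X$ uniform, and $g(x)=1+x$, with knots satisfying (A3) and (A5). On the intervals $(0,\frac12)$, $(\frac12,\frac34)$, $(\frac34,1)$, let the conditional density of $R$ be $1,2,0$ if $X\le\frac12$ and $1,0,2$ if $X>\frac12$. Then $R$ is marginally uniform, and (A1)–(A6) hold with $\mu=\frac12$, quantiles being defined by the usual infimum as in FXMY.

Suppose that the conclusion of Theorem 2 held for the monotone estimator. Since $Nr_n\to0$, with probability tending to one all slopes of $\hat m$ would be positive and $\hat m<3g/4$. With no active constraint, convexity shows that $\hat m$ minimizes $L_n$ over $\{s\in\mathcal S:P_ns=\tilde m_0\}$. This set contains $\tilde m$, so $\hat m$ minimizes $L_n$ over $\mathcal S$. The right derivative in the direction $B_J$ then gives

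$$0\le P_n\big[\{I(Y\le\hat m(X))-\tfrac12\}B_J\big]\le P_n\big[\{I(R\le\tfrac12)-\tfrac12\}B_J\big].$$

The last variable is symmetric about zero, and it is almost surely nonzero once some $X_i>t_N$. It is therefore nonnegative with probability tending to $\frac12$, a contradiction.
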